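# Confident sparse targets mislead the spindly network

Claude

*Autonomous unpublished manuscript*

## Abstract

In logistic regression with sampled hard labels, rotation invariant algorithms cannot exploit the sparsity of the target. Ghosh, Yu, Warmuth and Bartlett (2026) propose the spindly network as a remedy: write each weight as $u_iv_i$, run gradient flow and stop early. They normalize the target to unit norm. We determine how far this remedy extends when the norm $\beta$ grows, while the inputs stay Gaussian and the data stay non-separable.

With a polynomially small initialization, the threshold is $\beta\approx n^{1/3}$. If $\beta^3\le n/\log n$, the network can match the estimator that knows the support and has excess risk $O(1/n)$. If $\beta^3\gg n$, the best point on its entire trajectory has excess risk $(1+o(1))\frac{d}{4n}$. This equals the risk of never stopping, and is half the risk of the rotation invariant maximum likelihood estimator. We find the exact limiting risk across the transition. Above the threshold, early stopping removes the order $d/n$ error if and only if the initialization is exponentially small, in a sense we quantify.

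## 1 Introduction

A basic question about a training algorithm is whether it can ignore irrelevant features. Suppose that each label $y_i\in\{\pm1\}$ is sampled according to

$$\mathbb P(y_i=1\mid x_i)=\sigma(x_i^\top w^\star),\qquad x_i\sim\mathcal N(0,I_d),\tag{1}$$

where $w^\star$ is $s$-sparse and $n>d$. Ghosh et al. (2026) contrast a rate of $d/n$ for rotation invariant algorithms with a rate of $s\log d/n$ for the early stopped spindly network. They take $\|w^\star\|_2=1$ and regard this as no loss of generality.

The norm $\beta=\|w^\star\|_2$ measures how confident the target is: the Bayes classification error has order $1/\beta$. There is reason to expect that excess risk bounds do not depend on it. The maximum likelihood estimator (MLE) has excess risk $O(d/n)$ uniformly in $\beta$ once $n\gtrsim\beta d$ (Chardon et al., 2024).

We show that the guarantee for the spindly network has no such extension. The reason is a race between the signal and the noise.

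- The risk has curvature $\beta^{-3}$ along $w^\star$, and the active weights have an effective learning rate $\beta$. Learning the *norm* of the target therefore takes time $\beta^2\log n$.
- Label sampling gives each inactive weight an exponential growth rate of order $(n\beta)^{-1/2}$. A weight initialized at $\alpha$ fits the noise after time about $\sqrt{n\beta}\,\log(1/\alpha)$.

For polynomially small $\alpha$, the two times cross at $\beta^3\asymp n$. Beyond this point the network fits the noise before it has learned the norm, and no stopping rule helps.

Theorem 3.1 makes this exact for every fixed sparse direction with positive entries. Theorem 5.1 shows that rate $1/n$ is attainable on the same problems, so the network loses a factor of order $d$. This factor can be nearly $n^{2/3}$. We also show that the Lasso, and every other symmetric convex penalty, loses a factor $\min(d,\beta^2)$.

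The main technical difficulty is that the gradient noise is larger than the gradient that drives the norm. Coordinatewise envelopes therefore do not locate the stopping time. We show instead that $\|w(t)\|_1^2$ solves an approximately linear equation, and we control the inactive weights by a maximal function of the noise.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\odot$ is the coordinatewise product, $a_+=\max(a,0)$ and $\log_+=(\log)_+$. The variable $g$ is standard normal with density $\varphi$, and $\varphi_0=\varphi(0)$. Positive constants $c,C$, and those hidden in $O$ and $\asymp$, depend only on the fixed quantities $\theta_S,\varepsilon,c_0$ introduced below. Limits are as $n\to\infty$. "With high probability" means with probability tending to one.

## 2 Preliminaries

*Data model:* We observe $n$ independent examples from (1), with $\sigma(t)=1/(1+e^{-t})$ and $w^\star=\beta\theta$. The unit vector $\theta$ is supported on $S=\{1,\dots,s\}$. Its nonzero entries are fixed and positive; positivity is also assumed by Ghosh et al. Put $I=S^c$, and let $w_S,w_I$ be the coordinate projections of $w$. Throughout, for a fixed $\varepsilon>0$,

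$$\beta\ge1,\qquad d\to\infty,\qquad \beta d\le n^{1-\varepsilon}.\tag{2}$$

Up to the factor $n^\varepsilon$, the last condition is the one under which the data are non-separable (Chardon et al., 2024).

*Risks:* With $\ell(t)=\log(1+e^{-t})$, define

$$\mathcal L(w)=\mathbb E\,\ell(yx^\top w),\qquad \widehat{\mathcal L}(w)=\frac1n\sum_{i=1}^n\ell(y_ix_i^\top w),\qquad \mathcal E(w)=\mathcal L(w)-\mathcal L(w^\star).$$

*The spindly flow:* Run gradient flow on $\widehat{\mathcal L}(u\odot v)$ from $u(0)=v(0)=\sqrt\alpha\,\mathbf 1$. Then $u=v$ at all times. After rescaling time by two, $w=u\odot v$ satisfies

$$\dot w=-w\odot\nabla\widehat{\mathcal L}(w),\qquad w(0)=\alpha\mathbf 1.\tag{3}$$

The weights stay positive and $\widehat{\mathcal L}(w(t))$ is nonincreasing. We write $\Lambda=\log_+(1/\alpha)$.

*Relative entropy:* For a vector $u\ge0$, let $K(u,w)=\sum_j\big(u_j\log\frac{u_j}{w_j}-u_j+w_j\big)\ge0$. This is the potential of Kivinen and Warmuth (1997). Along (3), convexity gives

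$$\tfrac{d}{dt}K(u,w(t))=\langle\nabla\widehat{\mathcal L}(w),u-w\rangle\le\widehat{\mathcal L}(u)-\widehat{\mathcal L}(w).\tag{4}$$

With soft labels, $w^\star$ is the unique empirical minimizer, and (4) shows that the flow converges to it for every $\alpha$ and $\beta$. The failure below is therefore caused by sampling the labels.

## 3 Lower Bound for the Spindly Network

Define

$$\Psi(z)=\mathbb E\big[g^2\mathbf 1\{g>z\}\big].$$

On $[0,\infty)$, this function decreases from $1/2$ to $0$.

**Theorem 3.1.** *Assume (2), $\beta^3\ge c_0n$ for a fixed $c_0>0$, and $d\alpha=o(\beta)$. Let*

$$z=\frac{2\pi^2}{3(2\pi)^{1/4}}\;\sqrt{\frac{n}{\|w^\star\|_1^2\,\|w^\star\|_2}}\;\;\frac{\log_+\!\big(\alpha^{-1}\sqrt{\beta/n}\big)}{\log\big(n/(\beta d)\big)}.$$

*Then*

$$\inf_{t\ge0}\mathcal E(w(t))=\frac d{2n}\big(\Psi(z)+o_{\mathbb P}(1)\big).$$

The infimum covers every stopping rule, including one that knows $w^\star$. The condition on $\alpha$ says that the initial vector is smaller than the target in $\ell_1$ norm. It holds for every $\alpha\le d^{-1/2}$, and in particular for the choice $\alpha=1/d$ of Ghosh et al.

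For comparison, we record the risks without early stopping.

**Proposition 3.2.** *Assume (2) and $d\alpha\le\beta$. The MLE has excess risk $(1+o_{\mathbb P}(1))\frac d{2n}$. The limit $w(\infty)$ of (3) has excess risk $(1+o_{\mathbb P}(1))\frac d{4n}$.*

Thus early stopping gains nothing to first order when $z\to0$. The remaining factor of two over the MLE comes from the positivity of the weights.

Both proofs are in Appendix C. The proof of Theorem 3.1 has three steps:

1. We identify a deterministic time $T$ such that the excess risk is much larger than $d/n$ before $(1-o(1))T$.
2. From then on, the inactive weights contribute at least $\frac d{2n}(\Psi(z)-o(1))$.
3. At some time $(1+o(1))T$, they contribute this amount and the active weights contribute $o(d/n)$.

## 4 Spindly Dynamics on Confident Targets

Put $a(R)=\mathbb E\sigma'(Rg)$, $a^\star=a(\beta)$ and $\zeta(w)=\nabla\mathcal L(w)-\nabla\widehat{\mathcal L}(w)$. As observed by Ghosh et al., Stein's lemma gives

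$$\nabla\mathcal L(w)=a(\|w\|)\,w-a^\star w^\star.\tag{5}$$

Hence each inactive weight follows the Riccati equation

$$\dot w_j=\zeta_j(w)\,w_j-a(\|w\|)\,w_j^2,\qquad j\in I.\tag{6}$$

**Scale parameters.** Define

$$\delta=\sqrt{\frac{\beta d}{n}},\qquad \eta=\delta\sqrt{\log n},\qquad \lambda=\frac{\pi^2\varphi_0}{3\|\theta\|_1},\qquad T=\frac{\beta^2}{\lambda}\log\frac1\delta.$$

By (2), $n^{-1/2}\le\delta\le n^{-\varepsilon/2}$, so $T\asymp\beta^2\log n$. Note also that $\delta^2/\beta=d/n$.

**Theorem 4.1 (the norm is learned slowly).** *Assume the conditions of Theorem 3.1 and $\Lambda=o(\beta)$. With high probability there is $t_0\le C\beta^2$ such that*

$$\sqrt{\beta\,\mathcal E(w(t))}\ge c\,e^{-\lambda t/\beta^2}-C\eta\quad(t\ge0),\qquad \sqrt{\beta\,\mathcal E(w(t))}\le C\big(e^{-\lambda t/\beta^2}+\eta\big)\quad(t\ge t_0).$$

**Theorem 4.2 (the noise is fitted meanwhile).** *Under the same conditions,*

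$$\sup_{t\ge T/2}\left|\frac{na^\star}{d}\|w_I(t)\|^2-\Psi\Big(\frac{zT}{t}\Big)\right|\to0\quad\text{in probability}.$$

The proofs are in Appendix B. The second one shows that, by time $t$, the network has essentially fitted those coordinates whose standardized gradient noise exceeds $zT/t$.

## 5 Upper Bound on the Excess Risk

Let $\widehat w^{\,\mathrm{or}}$ be the oracle estimator, which minimizes $\widehat{\mathcal L}$ over vectors supported on $S$.

**Theorem 5.1.** *Assume (2). There are constants $C_1,C_2$ with the following property. If*

$$\Lambda\ge C_1\log n\,\Big(1+\sqrt{\beta^3\log n/n}\Big),$$

*then at time $T_2=C_2\beta(\Lambda+\beta\log n)$ we have $\|w(T_2)-\widehat w^{\,\mathrm{or}}\|\le n^{-2}$ with high probability. Moreover, $\mathcal E(w(T_2))=O_{\mathbb P}(1/n)$.*

The proof is in Appendix D. The theorem includes $\beta=1$. In that case the bound of Ghosh et al. (their Theorem 5.1) contains a term $(1-4a^\star)^2\|w^\star\|^2$ that does not vanish with $n$. The bound above, which uses a smaller initialization, has no such term.

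**Where the sparse rate ends.** Substituting into Theorems 3.1 and 5.1 gives the following.

**Corollary 5.2.** *Assume (2).*

1. *If $\beta^3\le n/\log n$ and $\alpha\le n^{-2C_1}$, then $\inf_t\mathcal E(w(t))=O_{\mathbb P}(1/n)$.*
2. *If $\beta^3/n\to\infty$ and $n^{-k}\le\alpha\le d^{-1/2}$ for any fixed $k$, then $\inf_t\mathcal E(w(t))=(1+o_{\mathbb P}(1))\frac d{4n}$.*
3. *If $\beta^3/n\to\infty$ and $\alpha\le d^{-1/2}$, then $\inf_t\mathcal E(w(t))=o_{\mathbb P}(d/n)$ if and only if*
$$\frac{\log(1/\alpha)}{\sqrt{\beta^3/n}\,\log n}\to\infty.$$

For example, take the single-feature target $w^\star=n^{0.4}e_1$ with $d=\lfloor\sqrt n\rfloor$. For every $\alpha\in[e^{-n^{0.1}},1]$, the best iterate has excess risk asymptotic to $1/(4\sqrt n)$, although order $1/n$ is attainable.

**Convex penalties fail earlier.** Ghosh et al. (Appendix B) ask whether methods such as the Lasso achieve the sparse rate for logistic regression. No symmetric convex penalty does so uniformly in $\beta$.

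**Proposition 5.3.** *Assume (2) and $\beta\to\infty$. With high probability, the following holds simultaneously for all proper convex $\Omega:\mathbb R^d\to\mathbb R\cup\{\infty\}$ that are invariant under permutations of the coordinates. Every minimizer $w$ of $\widehat{\mathcal L}+\Omega$ satisfies*

$$\mathcal E(w)\ge c\,\frac{\min(d,\beta^2)}n.$$

The proof is in Appendix E. So for $1\ll\beta^3\le n/\log n$, the spindly network beats all these penalties by an unbounded factor, however they are tuned.

## 6 Related works

*Spindly networks and rotation invariance:* The closest work is Ghosh et al. (2026), from which we take the model and equations (5) and (6). Warmuth et al. (2024) prove a separation from rotation invariant algorithms for the square loss. Amid and Warmuth (2020) identify (3) with the continuous-time exponentiated gradient update. We know of no earlier lower bound showing that oracle early stopping of (3) loses the sparse rate in the non-separable model (1).

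*Initialization scale:* For the square loss under a restricted isometry condition, a polynomially small initialization gives optimal sparse rates (Vaškevičius et al., 2019). Corollary 5.2 shows that this does not carry over to the logistic loss. That coordinates activate at times proportional to $\log(1/\alpha)$ is known from the limit $\alpha\to0$ in regression (Berthier, 2023; Pesme and Flammarion, 2023). Declèves et al. (2026) study early stopping in that limit. Exponentially small scales appear in Woodworth et al. (2020), for approximating the minimum $\ell_1$ interpolator. Moroshko et al. (2020) relate the scale to the training accuracy on separable data. These last two works describe implicit bias, whereas we compute the best risk along the path.

*Logistic regression with a strong signal:* Kuchelmeister and van de Geer (2024), Hsu and Mazumdar (2023) and Chardon et al. (2024) determine the role of $\beta$ without sparsity. The weighted norm and the convex localization in Appendix A follow this line of work. Matsumoto and Mazumdar (2025) estimate a sparse direction by iterative hard thresholding.

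*Limits of $\ell_1$ methods:* Stojanovic et al. (2022) show that on noiseless labels the maximum $\ell_1$-margin classifier has error $(\|\theta\|_1^2/n)^{1/3}$, up to logarithms. Our threshold is the point where the Bayes error $1/\beta$ reaches this scale. Their result concerns the classification error of one interpolator on separable data. Proposition 5.3 is in the spirit of the bias bounds of Bellec (2018) and the ill-conditioned examples of Pathak and Ma (2024). Here the design is isotropic and the ill-conditioning comes from the loss.

## 7 Conclusion

The norm of the target decides whether the spindly network benefits from sparsity. From a polynomially small initialization, it can match the oracle when $\beta^3\le n/\log n$. It is within a factor of two of the MLE when $\beta^3\gg n$, and Theorem 3.1 gives the exact risk when $\beta^3\asymp n$.

Our results concern the iterates of the balanced gradient flow, for a fixed sparse direction. They do not apply to procedures that select a support and then refit. Growing sparsity, discrete steps and the two-sided update remain to be analyzed.

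## A Required Lemmas

Only (2) is assumed in this appendix, together with $d\alpha\le\beta$ in statements about the flow.

### A.1 Population geometry

For a vector $w$, write $R=\|w\|$, $r=\langle w,\theta\rangle$, $w_\perp=w-r\theta$ and $\omega=\|w_\perp\|$. Define the dual pair of norms

$$\|u\|_H^2=\frac{\langle u,\theta\rangle^2}{\beta^3}+\frac{\|u_\perp\|^2}\beta,\qquad \|u\|_*^2=\beta^3\langle u,\theta\rangle^2+\beta\|u_\perp\|^2.$$

Let $D(w)=\|w-w^\star\|_H^2$. Then $\beta D(w)=(r/\beta-1)^2+\omega^2$ and $\|u\|^2\le\beta^3\|u\|_H^2$.

For a constant $\kappa\ge2$, define the convex set

$$N_\kappa=\{w:\ \beta/\kappa\le r\le\kappa\beta,\ \ \omega\le\kappa\}.$$

Constants in statements about $N_\kappa$ may depend on $\kappa$. Finally, put $A(R)=Ra(R)$.

**Lemma A.1.** *We have $a(R)\asymp(1+R)^{-1}$, $|a'(R)|\le C(1+R)^{-2}$ and $A'(R)\asymp(1+R)^{-3}$. Moreover,*

$$A(R)=\varphi_0\Big(1-\frac{\pi^2}{6R^2}+O(R^{-4})\Big),\tag{7}$$

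$$\mathcal E(w)=\int_\beta^R\big(A(p)-A(\beta)\big)\,dp+A(\beta)(R-r).\tag{8}$$

*Both terms in (8) are nonnegative. On $N_\kappa$ we have $u^\top\nabla^2\mathcal L(w)u\asymp\|u\|_H^2$, and hence $\mathcal E(w)\asymp D(w)$.*

*Proof.* We have $A(R)=\mathbb E[g\sigma(Rg)]=\int\sigma'(p)\varphi(p/R)\,dp$ and $A'(R)=\mathbb E[g^2\sigma'(Rg)]$. The three orders follow from $|\sigma''(p)|\le\sigma'(p)\asymp e^{-|p|}$. Expanding $\varphi$ and using $\int p^2\sigma'(p)\,dp=\pi^2/3$ gives (7). Integrating (5) gives (8).

By (5), the Hessian has eigenvalue $A'(R)$ along $w$ and $a(R)$ on the orthogonal complement. On $N_\kappa$, its quadratic form is therefore comparable to

$$\|u\|^2/\beta^3+\operatorname{dist}(u,\mathbb Rw)^2/\beta.$$

The angle between $w$ and $\theta$ is $O(1/\beta)$, so $\big|\operatorname{dist}(u,\mathbb Rw)-\|u_\perp\|\big|\le C\|u\|/\beta$. The last claim follows. ∎

### A.2 Sampling noise

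Let $\zeta^\star=\zeta(w^\star)$, $\nu=\sqrt{a^\star/n}$ and $\xi=\zeta_I^\star/\nu$. Define

$$Q(w)=\frac1{1+R}+\angle(w,\theta)+\frac1\beta,\qquad \mathcal B=\{\beta,\beta/2,\beta/4,\dots\}\cap[1,\infty),$$

with $\angle(0,\theta)=0$.

**Lemma A.2.** *Fix $\kappa$. With high probability, $\widehat{\mathcal L}$ is $2$-Lipschitz and the following hold.*

**(a)** *$\widehat{\mathcal L}(w)\ge cQ(w)$ for all $w$.*

**(b)** *$\widehat{\mathcal L}(B\theta)\le C_0/B$ for all $B\in\mathcal B$.*

**(c)** *If $\|w\|\le n^3$, then $\|\zeta(w)\|\le C\sqrt{Q(w)\,d\log n/n}$. If also $\|w_I\|\le n^{-3}$, then $\|\zeta(w)\|_\infty\le C\sqrt{Q(w)\log n/n}$.*

**(d)** *$|u^\top(\nabla^2\widehat{\mathcal L}(w)-\nabla^2\mathcal L(w))u|\le C\eta\|u\|_H^2$ for all $w\in N_\kappa$ and all $u$.*

**(e)** *$\|\zeta^\star_S\|_*^2=o(d/n)$ and $\|\xi\|^2=(1+o(1))d$. Uniformly in $p\ge0$, we have $d^{-1}\sum_j\xi_j^2\mathbf 1\{\xi_j>p\}=\Psi(p)+o(1)$.*

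*The constants in (a)–(c) do not depend on $\kappa$. In addition, $\mathbb E\|\zeta_S^\star\|_*^2\le C/n$.*

*Proof.* We use two standard inequalities.

- *Bernstein* (Boucheron et al., 2013, Theorem 2.10). Suppose $\mathbb E|X|^k\le k!\,C^kQ$ for all $k\ge2$. Then, with probability at least $1-2e^{-\chi}$, the mean of $n$ independent copies is within $C'(\sqrt{Q\chi/n}+\chi/n)$ of $\mathbb EX$.
- *Relative deviations* (Boucheron et al., 2005, Theorem 5.1, with Sauer's lemma). With probability at least $1-1/n$, every halfspace $F\subset\mathbb R^d$ satisfies $P(F)\le2P_n(F)+Cd\log n/n$, where $P_n$ is the empirical measure.

With high probability, $\|n^{-1}\sum_ix_ix_i^\top\|\le4$ and $\max_i\|x_i\|\le n$. Then $\widehat{\mathcal L}$ is $2$-Lipschitz, $\zeta$ is $C$-Lipschitz, and both Hessians are $n^C$-Lipschitz. By (2), $d\log n/n=o(1/\beta)$.

(a) We have $\widehat{\mathcal L}(w)\ge\ell(1)P_n(yx^\top w\le1)$, and this event is a halfspace in $yx$. Its probability is at least each of

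$$\mathbb P(|x^\top w|\le1)\ge\frac c{1+R},\qquad \tfrac12\mathbb P\big((x^\top w)(x^\top\theta)<0\big)=\frac{\angle(w,\theta)}{2\pi},\qquad \mathbb E\sigma(-\beta|g|)\ge\frac c\beta.$$

The last quantity is the Bayes error. Now apply the relative deviation bound.

(b) For $k=1,2$ and $1\le B\le\beta$,

$$\mathbb E\,\ell(Byx^\top\theta)^k\le\mathbb E\big[e^{-B|g|}+e^{-\beta|g|}(1+B|g|)^k\big]\le C/B.$$

By Chebyshev's inequality, the bound fails at $B$ with probability at most $CB/n$. These probabilities sum to $O(\beta/n)$.

(c) For a unit vector $u$, let $X=\sigma(-yx^\top w)\,yx^\top u$. Then

$$\mathbb E|X|^k\le k!\;\mathbb E\Big[\big(e^{-|x^\top w|}+e^{-\beta|x^\top\theta|}+\mathbf 1\{(x^\top w)(x^\top\theta)<0\}\big)\,e^{|x^\top u|}\Big]\le Ck!\,Q(w).$$

For the first two terms, integrate along $w$ and along $\theta$, respectively. For the third, use polar coordinates in their span.

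Apply Bernstein with $\chi=Cd\log n$, over an $n^{-3}$-net in $w$ and a $1/2$-net in $u$. Since $Q(w)\asymp Q(w')$ whenever $\|w-w'\|\le2n^{-3}$, the bound extends from the net to all $w$. For the second claim, use a net of vectors supported on $S$, coordinate vectors $u$, and $\chi=C\log n$.

(d) Normalize $\|u\|_H^2=1/\beta$, so that $|\langle u,\theta\rangle|\le\beta$ and $\|u_\perp\|\le1$. Put $g=x^\top\theta$ and

$$Y=1+|x^\top w_\perp|+|x^\top u_\perp|,\qquad Z=\exp\big(-(\beta|g|/\kappa-Y)_+\big).$$

The variable $Y$ is independent of $g$ and has bounded sub-Gaussian norm. We have $\sigma'(x^\top w)\le Z$ and $\beta|g|Z^{1/4}\le CY$. Hence

$$X:=\sigma'(x^\top w)(x^\top u)^2\le CZ^{1/2}Y^2.$$

Since $Z\le1$ and $\mathbb E[Z^{1/2}\mid Y]\le CY/\beta$, we get $\mathbb EX^k\le C^k\,\mathbb EY^{2k+1}/\beta\le C^kk!/\beta$. Bernstein with $\chi=Cd\log n$ gives deviation $C\eta/\beta$. Conclude with an $n^{-C}$-net in $w$ and a $1/4$-net of the $H$-unit sphere.

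(e) We have $\zeta^\star=n^{-1}\sum_i\epsilon_ix_i$, where $\epsilon_i=\frac{1+y_i}2-\sigma(x_i^\top w^\star)$. This vector is centered with covariance $\nabla^2\mathcal L(w^\star)/n$. Thus $\mathbb E\|\zeta_S^\star\|_*^2\le C/n$, and Markov's inequality gives the first claim.

Given $(\epsilon_i)$, the $\xi_j$ for $j\in I$ are independent centered normals with variance $\sum_i\epsilon_i^2/(na^\star)$. This quantity has mean $1$ and variance at most $1/(na^\star)\to0$. The law of large numbers gives the remaining claims. Uniformity in $p$ follows from monotonicity and the continuity of $\Psi$. ∎

From now on we work on the event of Lemma A.2 and take $n$ large.

### A.3 Deterministic consequences

By (d) and (e), on $N_\kappa$ we have $u^\top\nabla^2\widehat{\mathcal L}(w)u\asymp\|u\|_H^2$, and $\|\zeta^\star\|_*^2\le Cd/n$. Therefore, for $w\in N_\kappa$,

$$\|\zeta(w)-\zeta^\star\|_*\le C\eta\sqrt{D(w)},\qquad \|\zeta(w)\|_*\le C\eta/\sqrt\beta,\tag{9}$$

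$$cD(w)-Cd/n\le\widehat{\mathcal L}(w)-\widehat{\mathcal L}(w^\star)\le CD(w)+Cd/n.\tag{10}$$

On the boundary of $N_2$ we have $D\asymp1/\beta\gg d/n$. Convexity along rays from $w^\star$ then gives

$$\widehat{\mathcal L}(w)-\widehat{\mathcal L}(w^\star)\ge c\sqrt{D(w)/\beta}\ge c'/\beta\qquad(w\notin N_2).\tag{11}$$

Since $\widehat{\mathcal L}(w(0))\le C\beta$, the flow exists for all time and $\|w(t)\|\le C\beta^3\le n^3$. So (c) applies along the whole trajectory.

**Lemma A.3.** *Uniformly over $w$ with $\beta D(w)\le C\eta^2$,*

$$0\le\mathcal E(w)-(1+o(1))\tfrac{a^\star}2\|w_I\|^2\le CD(w_S)+o(d/n),\tag{12}$$

$$\langle\nabla\widehat{\mathcal L}(w),w_S-w^\star\rangle\ge cD(w_S)-o(d/n).\tag{13}$$

*Proof.* Here $w,w_S\in N_2$, $\omega\le C\eta$ and $\eta^4/\beta=o(d/n)$.

Since $R-r=\omega^2/(R+r)$, the second term of (8) equals $(1+o(1))\frac{a^\star}2\big(\|w_I\|^2+\|(w_S)_\perp\|^2\big)$. The first term is at most $C(R-\beta)^2/\beta^3\le CD(w_S)+C\eta^4/\beta$. This proves (12).

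Let $\Delta=w_S-w^\star$. By (5),

$$\langle\nabla\widehat{\mathcal L}(w),\Delta\rangle=\langle\nabla\mathcal L(w_S),\Delta\rangle+\big(a(R)-a(\|w_S\|)\big)\langle w_S,\Delta\rangle-\langle\zeta(w),\Delta\rangle.$$

The first term is at least $c\|\Delta\|_H^2$. The second has absolute value at most $C\omega^2\beta^{-3}\cdot\beta^{5/2}\|\Delta\|_H$. By (9), the third has absolute value at most $(\|\zeta_S^\star\|_*+C\eta^2/\sqrt\beta)\|\Delta\|_H$. Young's inequality gives (13). ∎

The next lemma controls the flow before it comes near the target. Put $M_0=1+d\alpha+\Lambda$. For $B\in\mathcal B$, let $t_B$ be the first time at which $\widehat{\mathcal L}(w(t))\le2C_0/B$.

**Lemma A.4.** *Each of*

$$K(B\theta,w(t_B)),\qquad \int_0^{t_B}\widehat{\mathcal L}(w(t))\,dt,\qquad \max_{t\le t_B}\|w(t)\|_1$$

*is at most $C(M_0+B)$, with $C$ independent of $\kappa$. Consequently $t_B\le CB(M_0+B)$, and for every $t$,*

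$$\int_0^tQ(w(t'))\,dt'\le C\big(M_0+\beta+t/\beta\big).\tag{14}$$

*Proof.* Let $G_B(t)=K(B\theta,w(t))+\frac12\int_0^t\widehat{\mathcal L}$. By (4) and (b), $G_B$ is nonincreasing on $[0,t_B]$. In particular, $t_B$ is finite.

By (a), there is a constant $B_0\ge1$ with the following property. If $B\ge B_0$ and $t\ge t_B$, then $R\ge cB$ and $\angle(w,\theta)\le\frac12\min_{j\in S}\theta_j$. Hence $w_j\ge cB$ for all $j\in S$.

For $B<2B_0$ we have $G_B(0)\le CM_0$. For $B\ge2B_0$, at time $t_{B/2}$,

$$G_B-G_{B/2}=\sum_{j\in S}\frac{B\theta_j}2\log\frac{2B\theta_j}{e\,w_j}\le CB.$$

Summing this geometric series gives $G_B\le C(M_0+B)$ on $[t_{B/2},t_B]$. The first two bounds follow. The third follows by applying $\|w\|_1\le2K(u,w)+2\|u\|_1$ on each of these intervals, and on $[0,t_B]$ when $B<2B_0$.

Before $t_B$ the loss exceeds $2C_0/B$, which bounds $t_B$. After $t_\beta$ the loss is at most $2C_0/\beta$, so (a) gives (14). ∎

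## B Proofs for the Spindly Dynamics

In this appendix $\beta^3\ge c_0n$ and $M_0=o(\beta)$. The first condition gives

$$\sqrt d/\beta\le C\delta\le C\eta.\tag{15}$$

### B.1 Proof of Theorem 4.1

*1) Entering $N_\kappa$.* Take $B=2^{-i}\beta$, where $i$ is a sufficiently large fixed integer, and set $t_0=t_B$. By Lemma A.4, $t_0\le C\beta^2$ and $\|w(t)\|_1\le\beta/2$ for $t\le t_0$. By (8), $\mathcal E(w(t))\ge c/\beta$ on this interval.

For $t\ge t_0$, Lemma A.2(a) gives $R\ge c\beta$ and $\angle(w,\theta)\le C/\beta$. Put

$$\rho=\|w\|_1/\|w^\star\|_1,$$

and let $t_{\rm ex}\le\infty$ be the first time at which $\rho=2$. There is a constant $\kappa$ such that $w(t)\in N_\kappa$ on $[t_0,t_{\rm ex})$. It depends only on $\theta_S$ and the constants in (a) and (b), so we may use it in (d).

We work on this interval, in the slow time $\tau=t/\beta^2$. Primes denote $d/d\tau$, and $\tau_0=t_0/\beta^2\le C$. We have $\rho\asymp1$ and $w_j\ge c\beta$ for $j\in S$.

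Since $w\ge0$, we have $\|w\|_1=r\|\theta\|_1+\langle\mathbf 1,w_\perp\rangle$. Together with (15), this gives

$$|\rho\beta-r|\le C\beta\eta\omega,\qquad \|w-\rho w^\star\|_1\le C\beta\eta\omega,\qquad R/\beta=\rho+O(\eta).\tag{16}$$

By (3),

$$\rho'=-\frac{\beta}{\|\theta\|_1}\langle\nabla\widehat{\mathcal L}(w),w\rangle.\tag{17}$$

*2) The direction.* Define

$$k=\frac{K(w^\star,w/\rho)}\beta=\sum_{j\in S}\theta_j\log\frac{\rho w_j^\star}{w_j}.$$

By (16) and $\log p\le p-1$, we have $0\le k\le C\eta\omega$. By (3) and (17),

$$k'=-\frac\beta\rho\,\langle\nabla\widehat{\mathcal L}(w),\,w-\rho w^\star\rangle.$$

The vector $w-\rho w^\star=w_\perp+(r-\rho\beta)\theta$ has $H$-norm at most $C\omega/\sqrt\beta$. Also

$$\nabla\mathcal L(w)=a(R)w_\perp+\big(a(R)r-A(\beta)\big)\theta,$$

where $|a(R)r-A(\beta)|\le|A(R)-A(\beta)|+a(R)(R-r)\le C/\beta^2$. With (9) and (16), we obtain $k'\le-c\omega^2+C\eta\omega$.

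Add $2\lambda k\le C\eta\omega$ and apply Young's inequality:

$$k'+2\lambda k+c\omega^2\le C\eta^2.$$

Since $k(\tau_0)\le C\eta$, it follows that $k(\tau)\le C(\eta e^{-2\lambda\tau}+\eta^2)$. Integrating the same inequality gives

$$\int_\tau^{\tilde\tau}\omega^2\le C\big(\eta e^{-2\lambda\tau}+\eta^2\big)\qquad\text{for }\tau\le\tilde\tau\le\tau+1.\tag{18}$$

*3) The norm.* By (5),

$$\langle\nabla\widehat{\mathcal L}(w),w\rangle=R\big(A(R)-A(\beta)\big)+A(\beta)(R-r)-\langle\zeta(w),w\rangle.$$

The second term is $O(\omega^2/\beta)$. The third is $O(\eta/\beta)$, by (9) and $\|w\|_H\le C/\sqrt\beta$. By (7), (15) and (16),

$$\beta R\big(A(R)-A(\beta)\big)=\frac{\pi^2\varphi_0}6\Big(\rho-\frac1\rho\Big)+O(\eta).$$

Thus (17) becomes

$$(\rho^2)'=\lambda(1-\rho^2)+O(\eta+\omega^2).$$

By (18), the error integrates to $O(\eta)$ over every interval of length at most one. Hence

$$1-\rho(\tau)^2=\big(1-\rho(\tau_0)^2\big)e^{-\lambda(\tau-\tau_0)}+O(\eta),\qquad \rho(\tau_0)\le\tfrac12.\tag{19}$$

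In particular $\rho^2\le1+O(\eta)$, so $t_{\rm ex}=\infty$.

*4) The risk.* By (16), $|1-\rho^2|\le C\sqrt{\beta D(w)}$. Since $\mathcal E\asymp D$ on $N_\kappa$, (19) proves the lower bound.

Conversely, $\beta D(w)\le C((1-\rho)^2+\omega^2)$. For $\tau\ge\tau_0+1$, (18) and (19) bound the average of $\beta D$ over $[\tau-1,\tau]$ by $C(e^{-2\lambda\tau}+\eta^2)$. The training loss is nonincreasing, so (10) turns this into a bound at the right endpoint:

$$\beta D(w(t))\le C\big(e^{-2\lambda t/\beta^2}+\eta^2\big)\qquad(t\ge t_0).\tag{20}$$

For $\tau_0\le\tau\le\tau_0+1$, this holds simply because $w\in N_\kappa$. The upper bound follows. ∎

### B.2 Proof of Theorem 4.2

*1) Rescaling.* Use the time $q=\nu t$ and put $q_\star=\nu T$. Since $a^\star\sim\varphi_0/\beta$,

$$q_\star\sim\frac{3\|\theta\|_1}{2\pi^2\sqrt{\varphi_0}}\sqrt{\frac{\beta^3}n}\,\log\frac n{\beta d},\qquad\text{so}\qquad q_\star\ge c\log n.$$

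Define $V=\sqrt{na^\star}\,w_I$, $b=\zeta_I(w)/\nu$ and $h=a(R)/a^\star$. Then (6) reads

$$\frac{dV_j}{dq}=V_j(b_j-hV_j),\qquad V_j(0)=e^{-\mu},\qquad \mu=\log\big(\alpha^{-1}\sqrt{\beta/n}\big)+O(1).$$

This equation is linear in $1/V_j$, so

$$\frac1{V_j(q)}=\exp\Big(\mu-\int_0^qb_j\Big)+\int_0^qh(p)\exp\Big(-\int_p^qb_j\Big)dp.\tag{21}$$

Let $z_q=\mu_+/q$. Uniformly for $t\ge T/2$, we have $z_q=(1+o(1))zT/t+o(1)$. It therefore suffices to prove that

$$\|V(q)\|^2=d\big(\Psi(z_q)+o(1)\big)\quad\text{uniformly for }q\ge q_\star/2.\tag{22}$$

*2) The coefficients.* By Lemma A.2(c), (e), the bound (14) and Cauchy–Schwarz,

$$\int_0^{\nu t_0}\|b-\xi\|\,dq=\int_0^{t_0}\|\zeta_I(w)-\zeta_I^\star\|\,dt\le C\beta^{3/2}\sqrt{\frac{d\log n}n}.$$

For $t\ge t_0$, (9) and (20) give

$$\|b-\xi\|\le C\sqrt{d\log n}\,\big(e^{-\lambda t/\beta^2}+\eta\big).$$

We also have $\nu\beta^2\asymp q_\star/\log n$ and $h\le C\beta Q(w)$. Integrating, and using (14) for $h$, we obtain

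$$\int_0^{q_\star/4}\|b-\xi\|\le Cq_\star\sqrt{\frac d{\log n}},\qquad \int_0^{q_\star/4}h\le Cq_\star.\tag{23}$$

For $q\ge q_\star/4$ we have $e^{-\lambda t/\beta^2}\le\delta^{1/4}$. Hence, using (20) for $h$,

$$\|b-\xi\|\le n^{-c}\sqrt d,\qquad h=1+o(1).\tag{24}$$

*3) A maximal function.* Fix $q\in[q_\star/2,\nu n^4]$. All estimates below are uniform in $q$. For $j\in I$, let

$$m_j=\sup_{0\le p\le q}\frac1{n^{-1}+q-p}\int_p^q|b_j-\xi_j|.$$

Split the integral at $q_\star/4$ and round the denominator to a power of two. This gives

$$m_j\le\frac4{q_\star}\int_0^{q_\star/4}|b_j-\xi_j|+2\sum_i2^{-i}\int_{[q-2^i,\,q]\cap[q_\star/4,\,q]}|b_j-\xi_j|,$$

where $i$ ranges over the $O(\log n)$ integers with $1/n\le2^i\le4n^4$. By Minkowski's inequality, (23) and (24), we have $\|m\|=o(\sqrt d)$. In particular $\max_jm_j/n=o(1)$, so

$$\Big|\int_p^qb_j-(q-p)\xi_j\Big|\le(q-p)m_j+o(1)\qquad(0\le p\le q).\tag{25}$$

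*4) Thresholding.* Fix $\gamma\in(0,1)$. Substituting (25) into (21) gives three bounds.

(i) For every $j$, keep only $p\in[q-q_\star/4,q]$ in the integral of (21). Since $\gamma q_\star\to\infty$,
$$V_j\le(1+o(1))\big((\xi_j)_++m_j+\gamma\big).$$

(ii) Suppose $m_j\le\gamma$ and $\xi_j\le z_q-2\gamma$. Then $V_j\le3\gamma$. For $\mu\ge0$, the first term of (21) gives $V_j\le2e^{-\gamma q}$. For $\mu<0$, we have $(\xi_j)_+=0$ and (i) applies.

(iii) Suppose $m_j\le\gamma$ and $z_q+2\gamma<\xi_j\le1/\gamma$. Split the integral in (21) at $q_\star/4$. By (23) and (24),
$$\frac1{V_j}\le2e^{-\gamma q}+Cq_\star e^{-\gamma q_\star/4}+\frac{1+o(1)}{\xi_j-\gamma}.$$
Hence $V_j\ge\xi_j-\gamma-o(1)$.

Only $o(d)$ indices have $m_j>\gamma$. By Lemma A.2(e), they contribute at most $d(\Psi(1/\gamma)+o(1))$ to $\sum_j(\xi_j)_+^2$. Summing the squares of the bounds above, and using (e) again, gives

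$$\Psi(z_q+2\gamma)-\Psi(1/\gamma)-C\gamma-o(1)\le\frac{\|V\|^2}d\le\Psi\big((z_q-2\gamma)_+\big)+\Psi(1/\gamma)+C\gamma+o(1).$$

Since $\gamma$ is arbitrary and $\Psi$ is uniformly continuous, (22) holds for $q\le\nu n^4$.

*5) Later times.* Let $w^+$ minimize $\widehat{\mathcal L}$ over the nonnegative orthant. By (11), it exists and lies in $N_2$. Thus $\|w^+\|_1\le C\beta$ by (15), and $K(w^+,\alpha\mathbf 1)\le C\beta^2$. By (4), monotonicity of the loss and strong convexity on $N_\kappa$,

$$\|w(t)-w^+\|_H^2\le C\big(\widehat{\mathcal L}(w(t))-\widehat{\mathcal L}(w^+)\big)\le C\beta^2/t\qquad(t\ge t_0).$$

So $V$ moves by $o(1)$ after $t=n^4$. On this range also $z_q=o(1)$. This extends (22) to all $q\ge q_\star/2$. ∎

## C Proof of the Lower Bound

**Proof of Theorem 3.1.** By passing to subsequences, we may assume that either $\Lambda/\beta$ is bounded away from zero or $\Lambda=o(\beta)$.

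In the first case, (2) and $\beta^3\ge c_0n$ imply that $z\to\infty$ and that the hypothesis of Theorem 5.1 holds. That theorem, whose proof uses only Appendix A, gives risk $O_{\mathbb P}(1/n)=o_{\mathbb P}(d/n)$, as claimed.

In the second case, Appendix B applies. Fix $\gamma\in(0,1/2)$.

*1) Early times.* For $t\le(1-\gamma)T$ we have $e^{-\lambda t/\beta^2}\ge\delta^{1-\gamma}\gg\eta$. Theorem 4.1 gives

$$\mathcal E(w(t))\ge c\,\delta^{-2\gamma}\,d/n\gg d/n.$$

*2) All other times.* For $t\ge(1-\gamma)T$, (20) gives $R+r=(2+o(1))\beta$. By (8) and Theorem 4.2,

$$\mathcal E(w(t))\ge(1-o(1))\frac{a^\star}2\|w_I(t)\|^2\ge\frac d{2n}\Big(\Psi\Big(\frac z{1-\gamma}\Big)-o(1)\Big).$$

*3) A matching stopping time.* For $t\ge T$, (20) gives $\beta D(w)\le C\eta^2$, so Lemma A.3 applies. Let $K_S$ be the part of $K(w^\star,w)$ indexed by $S$. Since $w_j\asymp\beta$ on $S$,

$$K_S\le C\|w_S-w^\star\|^2/\beta\le C\beta^2D(w_S).$$

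By (3) and (13),

$$\dot K_S=-\langle\nabla\widehat{\mathcal L}(w),w_S-w^\star\rangle\le-cD(w_S)+o(d/n)\le-cK_S/\beta^2+o(d/n).$$

We have $K_S(T)\le C\beta^2d\log n/n$ and $T/\beta^2\asymp\log n$. Hence $K_S((1+\gamma)T)=o(\beta^2d/n)$.

Integrate the first inequality over the next $\beta^2$ units of time. This yields a time $t\in[T,(1+2\gamma)T]$ with $D(w_S(t))=o(d/n)$. At that time, (12) and Theorem 4.2 give

$$\mathcal E(w(t))\le\frac d{2n}\Big(\Psi\Big(\frac z{1+2\gamma}\Big)+o(1)\Big).$$

Finally, $\sup_{p\ge0}|\Psi(\vartheta p)-\Psi(p)|\to0$ as $\vartheta\to1$. Letting $\gamma\to0$ completes the proof. ∎

**Proof of Proposition 3.2.** By (4), (11) and strong convexity on $N_2$, the flow converges to the nonnegative minimizer $w^+$. Let $w$ be either $w^+$ or the MLE.

By (10) and (11), $D(w)\le Cd/n$. In particular $w_j>0$ on $S$, so the gradient of $\widehat{\mathcal L}$ vanishes on $S$. Then (13) gives $D(w_S)=o(d/n)$.

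On $I$, the optimality conditions read $a(R)w_I=\zeta_I(w)$ for the MLE and $a(R)w_I=(\zeta_I(w))_+$ for $w^+$. By (9), $\sqrt{na^\star}\,w_I$ is within $o(\sqrt d)$ of $\xi$ in the first case and of $\xi_+$ in the second. Now apply (12) and Lemma A.2(e). ∎

## D Proof of the Upper Bound

**Proof of Theorem 5.1.** Take $C_1\ge20$ and put $M=\Lambda+\beta\log n$. Then $M_0+\beta\le CM$ and $T_2=C_2\beta M$. The constant $C_2$ is fixed in step 2, independently of $C_1$.

*1) Inactive weights stay small.* As long as $t\le T_2$ and $\|w_I\|_\infty\le\sqrt\alpha$, the second part of Lemma A.2(c) applies. By (6), (14) and Cauchy–Schwarz, each $j\in I$ satisfies

$$\log\frac{w_j(t)}\alpha\le\int_0^t\zeta_j(w)\le C(1+C_2)\sqrt{\frac{\beta\log n}n}\,(\Lambda+\beta\log n).$$

Since $\beta\log n/n\to0$, the right side is less than $\Lambda/2$ once $C_1$ is large relative to $C_2$. So no inactive weight reaches $\sqrt\alpha$. Consequently $\|w_I(t)\|_1\le n^{-9}$ on $[0,T_2]$.

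*2) Active weights converge.* Write $\widehat w=\widehat w^{\,\mathrm{or}}$. By (11), $\widehat w\in N_2$. Strong convexity gives

$$\|\widehat w-w^\star\|_H\le C\|\zeta_S^\star\|_*.\tag{26}$$

In particular, $\widehat w_j\asymp\beta$ for $j\in S$.

By Lemma A.4, $t_\beta\le C\beta M$ and $K(w^\star,w(t_\beta))\le CM$. For $t>t_\beta$, (4) and monotonicity of the loss give

$$\widehat{\mathcal L}(w(t))-\widehat{\mathcal L}(w^\star)\le\frac{CM}{t-t_\beta}.$$

By (10) and (11), there is thus a time $\bar t\le C\beta M$ after which $w\in N_2$ and $|w_j-w_j^\star|\le w_j^\star/2$ for all $j\in S$.

On $[\bar t,T_2]$ we have $K:=K(\widehat w,w)\asymp\|w_S-\widehat w\|^2/\beta+\|w_I\|_1$. Using (4), the Lipschitz bound on $\widehat{\mathcal L}$ and strong convexity,

$$\dot K\le-c\|w_S-\widehat w\|_H^2+Cn^{-9}\le-cK/\beta^2+Cn^{-9}.$$

Since $K(\bar t)\le C\beta$, a large enough $C_2$ gives $K(T_2)\le C\beta^2n^{-9}$. Hence $\|w(T_2)-\widehat w\|\le n^{-2}$. The risk bound follows from (26), Lemma A.1 and $\mathbb E\|\zeta_S^\star\|_*^2\le C/n$. ∎

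## E Proof of Proposition 5.3

Since $\beta\to\infty$, with high probability $\|\zeta_S^\star\|_*=o(\beta/\sqrt n)$. Suppose that a minimizer $w$ has $\mathcal E(w)\le c_1\min(d,\beta^2)/n$, for a small constant $c_1$.

By convexity, $\mathcal E\ge c/\beta$ outside $N_2$. So $w\in N_2$ and $D(w)\le Cc_1\min(d,\beta^2)/n$. In particular, $w_i>w_j$ whenever $i\in S$ and $j\in I$.

Move $w$ toward the vector obtained by swapping coordinates $i$ and $j$. By symmetry and convexity, $\Omega$ does not increase along this segment. Optimality of $w$ therefore implies

$$-\partial_i\widehat{\mathcal L}(w)\ge-\partial_j\widehat{\mathcal L}(w)\qquad(i\in S,\ j\in I).$$

By (5) and (9), the vector $-(\nabla\widehat{\mathcal L}(w))_I/\nu$ is within $C\sqrt{nD(w)}\le C\sqrt{c_1d}$ of $\xi$. Since $\|\xi_+\|^2=(\frac12+o(1))d$, one of its entries is at least $1/2$ when $c_1$ is small. Thus $-\langle\nabla\widehat{\mathcal L}(w),\theta\rangle\ge\nu/2$.

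On the other hand, the Hessian bound on $N_2$ gives $\|\nabla\widehat{\mathcal L}(w)+\zeta^\star\|_*\le C\sqrt{D(w)}$. Combining the two,

$$\frac{c\beta}{\sqrt n}\le\beta^{3/2}\big|\langle\nabla\widehat{\mathcal L}(w),\theta\rangle\big|\le\|\zeta_S^\star\|_*+C\sqrt{D(w)}\le\big(o(1)+C\sqrt{c_1}\big)\frac\beta{\sqrt n}.$$

This is a contradiction for small $c_1$. ∎
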